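# Norm estimation in logistic regression from separable data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider logistic or probit regression with $n$ standard Gaussian covariate vectors in $\mathbb R^d$ and a parameter $\theta$ satisfying $1\le R\le\|\theta\|\le 2R$. When $n\ll Rd$, the data are typically linearly separable, so the maximum likelihood estimate of $\|\theta\|$ is infinite. We show that the norm can nevertheless be estimated well inside this regime. For all $n$, $d$ and $R$, its minimax error is, up to absolute constants,
$$\min\Big\{R,\ \sqrt{R^3/n}+R^3\min\big(\sqrt d/n,\ d^{3/2}/n^2\big)\Big\}.$$
We also determine the minimax error for $\theta$ itself. In particular, $\theta$ can be estimated with vanishing relative error if and only if $n\gg d+Rd^{3/4}$. The optimal estimator takes $O(nd)$ operations and one inversion of a scalar function. Once $n\ge 48d$, a variant attains the same rate without knowing the covariance of the design.

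## 1 Introduction

Logistic regression describes a label $y\in\{\pm1\}$ attached to a covariate vector $x\in\mathbb R^d$ by
$$\mathbb P(y=1\mid x)=\frac1{1+\exp(-\langle x,\theta\rangle)}.$$
The direction of $\theta$ determines the best classifier. Its norm, called the signal strength or inverse temperature, determines how confident that classifier should be and how often it errs.

Information about the norm comes from label noise, and a strong signal leaves little of it. For a Gaussian design in high dimension, the sample is linearly separable with high probability until $n$ is of order $\|\theta\|d$ [2, 3]. Below that threshold, a noiseless halfspace fits the data better than any finite parameter. We ask how accurately the norm can be estimated on both sides of the threshold.

### 1.1 Observation Model and Objectives

We observe independent pairs $(x_i,y_i)$ with
$$x_i\sim\mathcal N(0,I_d),\qquad y_i=\operatorname{sign}(\langle x_i,\theta\rangle+\xi_i),\qquad i=1,\dots,n. \tag{1}$$
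The unobserved noise $\xi_i$ is independent of $x_i$ and is either standard logistic (the logistic model) or standard Gaussian (the probit model). All our results hold for both. For $R\ge1$, we study the minimax risks
$$\mathcal M_{\rm norm}=\inf_{\hat R}\sup_{R\le\|\theta\|\le2R}\mathbb E\,\big|\hat R-\|\theta\|\big|,\qquad \mathcal M_{\rm par}=\inf_{\hat\theta}\sup_{R\le\|\theta\|\le2R}\mathbb E\,\|\hat\theta-\theta\|.$$
Our aim is to determine both up to absolute constants, with no relation assumed among $n$, $d$ and $R$.

### 1.2 Prior Work

Hsu and Mazumdar [9] found the sample complexity of estimating the direction $\theta/\|\theta\|$, up to logarithmic factors. Guarantees for likelihood methods that also cover the norm appear in [3, 12]. Chen and Mazumdar [4] asked for the minimax rate for $\theta$ and identified it in some regimes.

**Lower bounds.** In subsequent work, the same authors proved the following for the logistic model.

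**Theorem 1** (Theorem 2.1 of [5]). *Let $R\ge1$ and $n\ge CR$, and fix a unit vector $u$. Every estimator of the norm, even one that knows $u$, has expected error at least $c\sqrt{R^3/n}$ at some $\theta=ru$ with $r\in[R,2R]$.*

That paper also constructs an estimator which is optimal for large $n$. The bound in Theorem 1 does not involve $d$, so it does not measure the cost of an unknown direction. We will see that this cost dominates below the separability threshold.

**Estimation without the direction.** Kong and Valiant [11] showed that of order $\sqrt d$ samples suffice to estimate the Bayes error to constant additive accuracy. Related moment estimators for generalized linear models appear in [6]. The basic statistic is the average of $y_iy_j\langle x_i,x_j\rangle$ over $i\ne j$. Its standard deviation is of order $n^{-1/2}+\sqrt d/n$, while its mean varies only by order $R^{-2}$ over $R\le\|\theta\|\le2R$. It therefore needs of order $R^4+R^2\sqrt d$ samples to reach a small constant relative error. For $R\ge d^{1/3}$, this is no better than the separability threshold.

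### 1.3 Contributions of this paper

Throughout, put
$$h=\min\{1,d/n\},\qquad \mathcal E=\min\Big\{R,\ \sqrt{\frac{R^3}n}+R^3\,\frac{h\sqrt d}{n}\Big\}.$$
Theorem 10 and Corollary 11 state that
$$\mathcal M_{\rm norm}\asymp\mathcal E,\qquad \mathcal M_{\rm par}\asymp\mathcal E+\sqrt{Rh}+Rh.$$
Apart from the trivial cap $R$, the risk for the norm has three regimes.

| Sample size | $n\le d$ | $d\le n\le Rd$ | $n\ge Rd$ |
|---|---|---|---|
| Minimax error | $R^3\sqrt d/n$ | $R^3d^{3/2}/n^2$ | $\sqrt{R^3/n}$ |

To our knowledge, neither the upper nor the lower bound was known in the middle regime, where the error decays like $n^{-2}$. Equivalently, a small expected relative error $\varepsilon$ in the norm requires, and is achieved with,
$$n\asymp\frac R{\varepsilon^2}+\min\Big\{\frac{R^2\sqrt d}{\varepsilon},\ \frac{Rd^{3/4}}{\sqrt\varepsilon}\Big\}$$
samples. For constant $\varepsilon$ and $R\ge d^{1/3}$, this improves on both maximum likelihood and the moment estimator by a factor $d^{1/4}$. The proof has two parts.

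- ***An estimator built from residuals.*** We learn a pilot classifier and subtract its predictions from the labels. The predictions have a known correlation with $x$, so only the mistakes of the pilot contribute variance. These mistakes are rare and lie near the decision boundary. See Section 3.1.

- ***A comparison of two mixtures.*** Informally, the direction is uncertain at scale $h$, and about $nh\le d$ points lie that close to the boundary. Extra noise on so few points can be imitated by moving $\theta$. Section 3.2 makes this rigorous by integration by parts against a Gaussian prior. A resolvent selects the points near the boundary smoothly, which avoids logarithmic losses.

### 1.4 Related work

Quadratic statistics for the signal strength were developed for linear regression in [7, 18]. Halfspace testers [1, 14] use the fact that $\|\mathbb E\,yx\|$ is largest for noiseless halfspaces, and we estimate the same functional. Our pilot is the dense case of normalized binary iterative hard thresholding [10, 13], run on fresh batches. The signal strength estimators of [16, 20] are designed for the regime where the maximum likelihood estimator exists.

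The lower bounds use the methods of Le Cam and Assouad [17] and a standard inequality for the Gaussian divergence [15].

## 2 Preliminaries

We write $C,c$ for positive absolute constants, and $\lesssim,\gtrsim,\asymp$ for relations that hold up to such constants. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm of a matrix or tensor.

With $u=\theta/\|\theta\|$ and $\sigma=1/\|\theta\|$, model (1) becomes $y=\operatorname{sign}(\langle x,u\rangle+\sigma\xi)$. We allow every $\sigma\in[0,1]$. For $\zeta\sim\mathcal N(0,1)$ we have $\mathbb E\,\zeta\operatorname{sign}(\zeta+t)=\sqrt{2/\pi}\,e^{-t^2/2}$. Hence
$$\mathbb E\,yx=m(\sigma^2)\,u,\qquad m(s):=m_0\,\mathbb E\,e^{-s\xi^2/2},\qquad m_0:=\sqrt{2/\pi}. \tag{2}$$
On $[0,1]$, both $m$ and $-m'$ lie between two positive constants.

Our first lemma bounds the residuals of a fixed classifier.

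**Lemma 2.** *Let $v$ be a unit vector, $\ell=\sigma+\|u-v\|$, and $r=(y-\operatorname{sign}\langle x,v\rangle)x$. Then $\mu:=\mathbb Er=m(\sigma^2)u-m_0v$, and*
$$\|\mu\|\lesssim\ell,\qquad \|\mathbb E\,rr^{T}\|\lesssim\ell,\qquad \mathbb E\langle r,u\rangle^2+\mathbb E\langle r,v\rangle^2\lesssim\ell^3 .$$

*Proof.* The claims about $\mu$ follow from (2). The others are immediate if $\|u-v\|\ge1$. Otherwise write $v=\alpha u+v^\perp$ with $v^\perp\perp u$, so that $\alpha\ge1/2$ and $\|v^\perp\|\le\|u-v\|$. If $r\neq0$, then
$$|\langle x,u\rangle|\le t:=\sigma|\xi|+2|\langle x,v^\perp\rangle|.$$
The variable $\langle x,u\rangle$ has bounded density and is independent of $\xi$ and of the projection of $x$ onto $u^\perp$. Thus $\mathbb E\langle r,u\rangle^2\lesssim\mathbb Et^3\lesssim\ell^3$, and for a unit vector $a\perp u$,
$$\mathbb E\langle r,a\rangle^2\lesssim\mathbb E\,t\langle x,a\rangle^2\lesssim\ell.$$
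Since $\ell\le3$, these bounds give $\|\mathbb Err^T\|\lesssim\ell$. Finally, $\mathbb E\langle r,v-u\rangle^2\lesssim\ell^3$, which gives the bound for $v$. ∎

Let $p$ and $F$ be the density and distribution function of $\xi$. The next lemma is the usual Fisher information calculation.

**Lemma 3.** *Let $P_\theta$ be the law of the sample. If every point of the segment $[\theta,\theta']$ has norm at least $R\ge 1$, then*
$$\mathrm{TV}(P_\theta,P_{\theta'})\lesssim\sqrt{n/R}\,\|\theta-\theta'\|.$$
*If $\theta$ and $\theta'$ also have the same direction, then $R$ may be replaced by $R^3$.*

*Proof.* For both noise laws, $w=p^2/(F(1-F))$ satisfies $\int(1+t^2)w(t)\,dt<\infty$. The Fisher information of one observation is $\mathbb E\,w(\langle x,\theta\rangle)xx^T$. Its eigenvalue along $\theta$ is $\mathbb E\,\zeta^2w(\|\theta\|\zeta)\lesssim\|\theta\|^{-3}$, and its other eigenvalues equal $\mathbb E\,w(\|\theta\|\zeta)\lesssim\|\theta\|^{-1}$. Integrating along the segment bounds the Hellinger distance for one observation. The squared Hellinger distance is subadditive over observations and dominates the squared total variation distance. ∎

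The third lemma is a special case of the continuity of the Gaussian divergence [15]. We include its short proof.

**Lemma 4.** *Let $g\sim\mathcal N(0,I_d)$. Let $\varphi:\mathbb R^d\to[-1,1]$ be smooth with bounded first and second derivatives, and let $U:\mathbb R^d\to\mathbb R^{d\times d}$ be smooth. Then*
$$\big(\mathbb E\langle U(g),\nabla^2\varphi(g)\rangle\big)^2\le3\,\mathbb E\big[\|U\|_F^2+\|\nabla U\|_F^2+\|\nabla^2U\|_F^2\big].$$

*Proof.* We may assume that the right side is finite and, by a cutoff approximation, that $U$ has compact support. For a vector field $V$, put $\nabla^*V=\langle g,V\rangle-\operatorname{div}V$. Integration by parts gives
$$\mathbb E\langle V,\nabla\varphi\rangle=\mathbb E\,\varphi\nabla^*V,\qquad \mathbb E(\nabla^*V)^2=\mathbb E\|V\|^2+\mathbb E\operatorname{tr}\big((\nabla V)^2\big)\le\mathbb E\|V\|^2+\mathbb E\|\nabla V\|_F^2.$$
Take $V_a=\nabla^*U_a$, where $U_a$ is row $a$ of $U$. Then $\mathbb E\langle U,\nabla^2\varphi\rangle=\mathbb E\,\varphi\nabla^*V$ and $\partial_cV_a=U_{ac}+\nabla^*(\partial_cU_a)$. Apply the displayed inequality to $V$, to each $U_a$, and to each $\partial_cU_a$. ∎

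We also use three published facts about a matrix $Z$ with independent standard Gaussian entries.

**(G1)** If $Z$ has $N$ columns and $D$ is fixed, then $\mathbb E\|DZ\|\le\|D\|\sqrt N+\|D\|_F$ [8, Proposition 10.1]. By Gaussian concentration, the $L^q$ norm of $\|DZ\|$ exceeds this bound by at most $C\sqrt q\,\|D\|$.

**(G2)** If $Z$ is $\nu\times N$ with $2\le\nu\le N$, its smallest singular value is at most $t$ with probability at most $\big(et\sqrt N/(N-\nu+1)\big)^{N-\nu+1}$ [8, Proposition A.3].

**(G3)** If $Z$ is $N\times d$ with $N\ge8d$, then $\Omega=(N-d-1)(Z^TZ)^{-1}$ has mean $I$. For every symmetric $Q$, the inverse Wishart moment formulas [19] give
$$\mathbb E\langle\Omega-I,Q\rangle^2=\frac{2(\operatorname{tr}Q)^2+2(N-d-1)\|Q\|_F^2}{(N-d)(N-d-3)}\lesssim\frac{\|Q\|_F^2}N.$$
In particular, $\mathbb E\|(\Omega-I)a\|^2\lesssim(d/N)\|a\|^2$ for every vector $a$.

## 3 Main results

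We first construct an estimator of $\sigma^2=\|\theta\|^{-2}$ that does not need to know $R$. We then show that its error cannot be improved.

### 3.1 Estimating $\|\theta\|$ from residuals

Assume $n\ge4$, since the bounds below are trivial otherwise. Let $k_*\ge0$ be the largest integer with $\sum_{k=1}^{k_*}2^kd\le n/2$. Then $2^{-k_*}\le8h$. The estimator has three steps.

1. Start from any unit vector $v_0$. For $k=1,\dots,k_*$, let $\bar r$ be the average of $(y_i-\operatorname{sign}\langle x_i,v_{k-1}\rangle)x_i$ over $2^kd$ fresh observations, and set
$$v_k=\frac{m_0v_{k-1}+\bar r}{\|m_0v_{k-1}+\bar r\|}.$$
2. Put $v=v_{k_*}$. On the remaining $N\ge n/2$ observations, form $r_i=(y_i-\operatorname{sign}\langle x_i,v\rangle)x_i$ and
$$S=\frac1{N(N-1)}\sum_{i\ne j}\langle m_0v+r_i,\ m_0v+r_j\rangle.$$
3. Let $\hat s$ minimize $|m(s)^2-S|$ over $s\in[0,1]$.

The double sum is the squared norm of a sum minus its diagonal terms, so the first two steps take $O(nd)$ operations.

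**Lemma 5.** *The pilot satisfies $\mathbb E\|v-u\|^2\lesssim h(\sigma+h)$.*

*Proof.* Condition on $v_{k-1}$. By Lemma 2, the vector $m_0v_{k-1}+\bar r$ has mean $m(\sigma^2)u$ and total variance at most $C2^{-k}(\sigma+\|v_{k-1}-u\|)$. For any $w\ne0$ and $t>0$ we have $\|w/\|w\|-u\|\le2\|w-tu\|/t$. Therefore $e_k=(\mathbb E\|v_k-u\|^2)^{1/2}$ obeys
$$e_k^2\le C_0\,2^{-k}(\sigma+e_{k-1}). \tag{3}$$
Choose $C_1\ge4$ with $C_1\ge C_0(1+2\sqrt{C_1})$. We claim that $e_k^2\le C_12^{-k}(\sigma+2^{-k})$. This holds for $k=0$. If it holds for $k-1$, then $e_{k-1}\le2\sqrt{C_1}(\sigma+2^{-k})$, and (3) proves it for $k$. Now take $k=k_*$. ∎

**Theorem 6.** *For every unit vector $u$ and every $\sigma\in[0,1]$,*
$$\mathbb E\,|\hat s-\sigma^2|\lesssim\frac{\sigma^{3/2}}{\sqrt n}+\frac{h\sqrt d}n. \tag{4}$$

*Proof.* Condition on $v$, take $\ell$ and $\mu$ from Lemma 2, and let $\bar r$ be the average of the $r_i$. Since $m_0v+\mu=m(\sigma^2)u$,
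$$S-m(\sigma^2)^2=2m(\sigma^2)\langle u,\bar r-\mu\rangle+\frac1{N(N-1)}\sum_{i\ne j}\langle r_i-\mu,r_j-\mu\rangle.$$
Both terms have mean zero. The first has variance at most $C\ell^3/N$. The second has variance $2\|\operatorname{Cov}r\|_F^2/(N(N-1))\lesssim d\ell^2/N^2$. Hence
$$\mathbb E\big[\,|S-m(\sigma^2)^2|\ \big|\ v\big]\lesssim\frac{\ell^{3/2}}{\sqrt n}+\frac{\ell\sqrt d}n. \tag{5}$$
Lemma 5 gives $\mathbb E\ell^2\lesssim(\sigma+h)^2$. By Jensen's inequality, averaging (5) over $v$ replaces $\ell$ by $\sigma+h$.

If $\sigma\le h$, then (4) follows from $h^{3/2}/\sqrt n\le h\sqrt d/n$. If $\sigma>h$, then $h=d/n$, and (4) follows from $\sqrt d/n\le\sqrt{\sigma/n}$. In both cases we pass from $S$ to $\hat s$ using $-(m^2)'\ge c$ on $[0,1]$. ∎

Because the residuals are small, errors in an estimated covariance have little effect on this estimator.

**Theorem 7.** *Suppose instead that $x_i\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is unknown and positive definite, and that $\sigma^{-2}:=\theta^T\Sigma\theta\ge1$. If $n\ge48d$, there is an estimator satisfying (4) that uses $O(nd^2)$ operations and one inversion of $m$.*

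*Proof.* Use pilot batches of size $12\cdot2^kd$ for as long as they fit in half the sample, and a final batch of size $3\lfloor n/6\rfloor$. Again $2^{-k_*}\lesssim h$. Split each batch into three parts of equal size $N\ge8d$. Given the current $v$, compute the residuals from the first part. From the second and third parts, respectively, compute
$$\lambda=\Big(\frac1N\sum_i\langle x_i,v\rangle^2\Big)^{1/2},\qquad \Omega=(N-d-1)\Big(\sum_ix_ix_i^T\Big)^{-1}.$$
Replace the pilot update by $v\leftarrow m_0v+\lambda\Omega\bar r$. Replace $S$ by
$$S'=m_0^2+\frac{2m_0}\lambda\langle v,\bar r\rangle+\langle\Omega,Q\rangle,\qquad Q=\frac1{N(N-1)}\sum_{i\ne j}r_ir_j^T.$$
The procedure is equivariant under $x\mapsto\Sigma^{-1/2}x$, $v\mapsto\Sigma^{1/2}v$. Rescaling $v$ by a positive number changes neither $S'$ nor the next direction. In the analysis we may thus take $\Sigma=I$ and $\|v\|=1$. Setting $\lambda=1$ and $\Omega=I$ then recovers the earlier formulas.

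Condition on $v$. The variables $\lambda$, $\Omega$ and $(r_i)$ are independent, and $N\lambda^2\sim\chi^2_N$. Lemma 2 gives $\mathbb E\|\bar r\|^2\lesssim\ell^2+d\ell/N\lesssim\ell$. By (G3),
$$\mathbb E\|\lambda\Omega\bar r-\bar r\|^2\lesssim d\ell/N.$$
Thus (3), and with it Lemma 5, still holds.

For the final batch, $\mathbb E|\lambda^{-1}-1|\lesssim N^{-1/2}$ and $\mathbb E|\langle v,\bar r\rangle|\lesssim\ell^{3/2}$. Also $\|Q\|_F\le2\|\bar r\|^2+2N^{-2}\sum_i\|r_i\|^2$, so $\mathbb E\|Q\|_F\lesssim\ell^2+d\ell/N$. Another use of (G3) gives
$$\mathbb E|S'-S|\lesssim\frac{\ell^{3/2}+\ell^2+d\ell/N}{\sqrt N}\lesssim\frac{\ell^{3/2}}{\sqrt n}+\frac{\ell\sqrt d}n.$$
Hence $S'$ satisfies (5), and the proof ends as before. ∎

### 3.2 A matching lower bound

For $s\in(0,1]$, let $\mathbb Q_s$ be the law of the sample when $\theta=g/\sqrt{sd}$ and $g\sim\mathcal N(0,I_d)$. We will bound the speed at which $\mathbb Q_s$ moves in total variation.

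Let $X$ be the matrix with rows $x_i$, and set
$$A=X/\sqrt d,\qquad G=AA^T,\qquad b=\sqrt s\,(\xi_1,\dots,\xi_n),\qquad z=Ag+b.$$
Then $y=\operatorname{sign}z$. To give weight to the points with $|z_i|\lesssim h$, define
$$\Lambda=\operatorname{diag}(z_i^2/h^2),\qquad D=(I+\Lambda)^{-1/2}=\operatorname{diag}(\chi_i),\qquad B=DA,$$
$$K=D(G+\Lambda)D=BB^T+I-D^2.$$
The noise law enters through its Stein kernel $\tau(t)=p(t)^{-1}\int_{|t|}^\infty r\,p(r)\,dr$. For Gaussian noise $\tau=1$. For logistic noise $\tau(t)\le4(1+|t|)$, because $e^{-|t|}/4\le p(t)\le e^{-|t|}$. Finally, put
$$\kappa=\max\{1,\|B\|,\|K^{-1}\|\},\qquad L=\sum_{i\ne j}\chi_i^2\chi_j^2\,\tau(\xi_i)^2\,\frac{G_{ij}^2}{G_{ii}^2}.$$

**Lemma 8.** *There is an absolute constant $d_0$ such that, for all $d\ge d_0$, $n\ge1$ and $s\in(0,1]$,*
$$\mathbb E\kappa^{32}\lesssim1,\qquad \mathbb EL^2\lesssim(n^2h^2/d)^2.$$

*Proof.* Only moments of order $q$ below an absolute constant are needed, and we take $d_0$ large in terms of that constant. In particular, with $\rho=\|g\|/\sqrt d$, the required moments of $1/\rho$ are bounded.

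Write $x_i=\zeta_i\,g/\|g\|+x_i^\perp$ with $x_i^\perp\perp g$, so that $z_i=\rho\zeta_i+b_i$. Let $\mathcal F$ be generated by $g$, the $\zeta_i$ and the $\xi_i$. Then $z$ and $D$ are $\mathcal F$-measurable. Given $\mathcal F$, the matrix $X^\perp$ with rows $x_i^\perp$ is, in a basis of $g^\perp$, an $n\times(d-1)$ standard Gaussian matrix.

*The total weight.* Let $Y_i=\chi_i^2(1+\zeta_i^2)(1+\tau(\xi_i)^2)$ and $Y=\sum_iY_i$. We have $\chi_i\le1$, the function $(1+t^2)^qe^{-t^2/2}$ is bounded, and
$$\int_{\mathbb R}\frac{h^2\,dt}{h^2+(\rho t+b_i)^2}=\frac{\pi h}\rho.$$
Hence $\mathbb E[Y_i^q\mid g]\lesssim h/\rho$ for integers $q\ge1$. The $Y_i$ are independent given $g$, so expanding the power gives $\mathbb E[Y^q\mid g]\lesssim\sum_{j=1}^q(nh/\rho)^j$. Since $1\le nh\le d$,
$$\mathbb EY^q\lesssim(nh)^q\le d^q. \tag{6}$$

*The bound on $L$.* For $i\neq j$,
$$\frac{|G_{ij}|}{G_{ii}}\le\frac{|\zeta_i\zeta_j|+|\langle x_i^\perp,x_j^\perp\rangle|}{\|x_i^\perp\|^2}.$$
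Given $\mathcal F$, the right side has $L^4$ norm at most $C(1+|\zeta_i\zeta_j|)/\sqrt d$. Minkowski's inequality gives $\mathbb E[L^2\mid\mathcal F]^{1/2}\lesssim Y^2/d$. Now apply (6).

*The bound on $B$.* We have $\sqrt d\,\|B\|\le\sqrt Y+\|DX^\perp\|$, with $\|D\|\le1$ and $\|D\|_F^2\le Y$. By (G1) and (6), the moments of $\|B\|$ are bounded.

*The bound on $K^{-1}$.* Let $\nu=\lfloor d/2\rfloor$, and let $J$ index the $\min\{n,\nu\}$ smallest values of $|z_i|$. Let $\omega$ be the smallest singular value of the rows of $A$ indexed by $J$. Put $\beta=\min_{i\notin J}(1-\chi_i^2)$, with $\beta=1$ if $n\le\nu$.

Suppose that $w^TKw=\|B^Tw\|^2+\sum_i(1-\chi_i^2)w_i^2\le1$. Then
$$\|w_{J^c}\|^2\le\beta^{-1},\qquad \|w_J\|^2\le1+\|Dw_J\|^2,\qquad \omega\|Dw_J\|\le\|B^Tw_J\|\le1+\|B\|\beta^{-1/2}.$$
Consequently
$$\|K^{-1}\|\le1+\beta^{-1}+\omega^{-2}\big(1+\|B\|\beta^{-1/2}\big)^2. \tag{7}$$
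The set $J$ is $\mathcal F$-measurable and $G\succeq X^\perp X^{\perp T}/d$. So (G2) gives $\mathbb P(\omega\le t)\le(2et)^{d-\nu}$, after appending independent rows if $n<\nu$.

If $n>\nu$, let $z_*$ be the $(\nu+1)$-st smallest $|z_i|$, so that $\beta^{-1}=1+h^2/z_*^2$. Then
$$\mathbb P(z_*\le t\rho h\mid g)\le\binom n{\nu+1}(th)^{\nu+1}\le(2et)^{\nu+1}.$$
Thus $\omega^{-1}$ and $\beta^{-1}$ have bounded moments. Hölder's inequality and (7) complete the proof. ∎

**Theorem 9.** *For $d\ge d_0$, $n\ge1$ and $0<s_0<s_1\le1$,*
$$\mathrm{TV}(\mathbb Q_{s_0},\mathbb Q_{s_1})\lesssim\frac{n}{h\sqrt d}\,(s_1-s_0).$$

*Proof.* We express the derivative in $s$ of a test's expectation through second derivatives in $z$. We then convert these to second derivatives in $g$ and apply Lemma 4.

Fix a measurable test $\phi(X,y)\in[-1,1]$ and extend it multilinearly to $y\in[-1,1]^n$. Fix a smooth $\psi:\mathbb R\to[-1,1]$ that agrees with the sign function outside $[-1,1]$. For $\eta>0$, put
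$$f(z)=\phi\big(X,\psi(z_1/\eta),\dots,\psi(z_n/\eta)\big),\qquad H(s)=\mathbb Ef(z).$$
As $\eta\to0$, $H(s)$ tends to $\mathbb E_{\mathbb Q_s}\phi$. Write $f_i$ and $f_{ij}$ for the partial derivatives of $f$. For all $i$ and $j$, including $i=j$,
$$|z_if_i|+|z_i^2f_{ij}|\le C\,\mathbf 1\{|z_i|\le\eta\},\qquad \mathbb P(|z_i|\le\eta)\le C\eta. \tag{8}$$
Below, $o(1)$ denotes a term that tends to zero with $\eta$, uniformly in $s\in[s_0,s_1]$, for fixed $n$ and $d$.

**Step (I).** We first remove the diagonal derivatives. Differentiation gives $2sH'(s)=\sum_i\mathbb E\,b_if_i$. Let $p_s$ be the density of $b_i$, and define
$$q_i(t)=\frac{e^{t^2/(2G_{ii})}}{G_{ii}}\int_t^\infty r\,e^{-r^2/(2G_{ii})}p_s(r)\,dr,\qquad k_i=\frac{q_i(b_i)}{p_s(b_i)}.$$
The integrand is odd, so the lower limit may be replaced by $|t|$. It follows that $q_i$ vanishes at infinity and
$$0\le k_i\le s\,\tau(\xi_i)/G_{ii}. \tag{9}$$
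Moreover, $t\,p_s(t)=t\,q_i(t)-G_{ii}q_i'(t)$. Integration by parts in $b_i$ therefore gives
$$\mathbb E\,b_if_i=\mathbb E\,k_i(b_if_i+G_{ii}f_{ii}).$$
Since $k_i$ does not depend on $g$, integration by parts in $g$ gives
$$\mathbb E\,k_i(Ag)_if_i=\mathbb E\,k_i\sum_jG_{ij}f_{ij}.$$
Substitute $b_i=z_i-(Ag)_i$ on the right of the first identity and use the second. The terms $f_{ii}$ cancel, and $\mathbb E\,k_iz_if_i=o(1)$ by (8) and (9). We obtain
$$H'(s)=\mathbb E\langle M,\nabla^2f\rangle+o(1),\qquad M_{ij}=-\frac{k_iG_{ij}}{2s}\,\mathbf 1\{i\ne j\}. \tag{10}$$
The matrix $M$ does not depend on $g$. By (9), the matrix $T=DMD$ satisfies $\|T\|_F^2\le L$.

**Step (II).** We now pass to derivatives in $g$. For almost every $(X,b)$, the matrix $G+\Lambda$ is invertible for all $g$. Indeed, a null vector would give a set $J$ of linearly dependent rows of $A$ with $z_J=0$. Then $b_J$ would lie in the column space of $A_J$, a proper subspace, and this has probability zero. Hence
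$$\Gamma=(G+\Lambda)^{-1}=DK^{-1}D,\qquad U=A^T\Gamma M\Gamma A$$
are smooth functions of $g$. From $G\Gamma=I-\Lambda\Gamma$ we get
$$M-AUA^T=\Lambda\Gamma M+G\Gamma M\Gamma\Lambda .$$
In the inner product with $\nabla^2f$, each term on the right places $\Lambda$ next to $\nabla^2f$. By (8),
$$\|\Lambda\nabla^2f\|_F\le Cnh^{-2}\,\mathbf 1\{\min_i|z_i|\le\eta\}.$$
The remaining factors $\Gamma M$ and $G\Gamma M\Gamma$ have second moments bounded uniformly in $s$, by $\|\Gamma\|\le\kappa$, Lemma 8 and (9). By Cauchy–Schwarz, both terms contribute $o(1)$.

The function $\varphi(g)=f(Ag+b)$ has Hessian $A^T(\nabla^2f)A$. Thus (10) becomes
$$H'(s)=\mathbb E\langle U,\nabla^2\varphi\rangle+o(1). \tag{11}$$

**Step (III).** It remains to bound $U$ and its first two derivatives in $g$. Put $P=K^{-1}$, so that $U=B^TPTPB$. For $a,c\in\{1,\dots,d\}$, define
$$E_a=D(\partial_a\Lambda)D=\frac2{h^2}\operatorname{diag}(z_i\chi_iB_{ia}),\qquad E_{ac}=D(\partial_a\partial_c\Lambda)D=\frac2{h^2}\operatorname{diag}(B_{ia}B_{ic}).$$
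Since $|z_i\chi_i|\le h$ and every row of $B$ has norm at most $\kappa$,
$$\sum_aE_a^2\preceq\frac{4\kappa^2}{h^2}I,\qquad \sum_{a,c}E_{ac}^2\preceq\frac{4\kappa^4}{h^4}I. \tag{12}$$
Differentiating the inverse gives
$$\partial_a\Gamma=-DPE_aPD,\qquad \partial_a\partial_c\Gamma=DP(E_aPE_c+E_cPE_a-E_{ac})PD.$$
In $U=A^T\Gamma M\Gamma A$, only $\Gamma$ depends on $g$. Each first or second derivative of $U$ is therefore a sum of at most eight products, such as
$$B^TPE_aPE_cP\,T\,PB\qquad\text{or}\qquad B^TPE_aP\,T\,PE_cPB.$$
Every product has one factor $T$, two factors $B$, and at most four factors $P$. Each differentiation index occurs in exactly one factor $E$.

For any matrix $W$, (12) bounds both $\sum_a\|E_aW\|_F^2$ and $\sum_a\|WE_a\|_F^2$ by $4\kappa^2h^{-2}\|W\|_F^2$, and similarly for $E_{ac}$. We sum over the indices and remove factors from the outside until only $T$ remains. As $h\le1\le\kappa$, the result is
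$$\|U\|_F^2+\|\nabla U\|_F^2+\|\nabla^2U\|_F^2\lesssim\kappa^{16}h^{-4}L.$$
Apply Lemma 4 to (11), conditionally on $(X,b)$. Cauchy–Schwarz and Lemma 8 then give
$$|H'(s)|\le Ch^{-2}(\mathbb E\kappa^{32})^{1/4}(\mathbb EL^2)^{1/4}+o(1)\le\frac{Cn}{h\sqrt d}+o(1).$$
Integrate over $[s_0,s_1]$, let $\eta\to0$, and take the supremum over $\phi$. ∎

We can now determine the minimax risk for the norm.

**Theorem 10.** *For all $n,d\ge1$ and $R\ge1$, we have $\mathcal M_{\rm norm}\asymp\mathcal E$.*

*Proof.* For the upper bound, clip $\hat s$ to $[(2R)^{-2},R^{-2}]$ and put $\hat R=\hat s^{-1/2}$. The error is at most $R$, and $s\mapsto s^{-1/2}$ is $4R^3$-Lipschitz on this interval. Theorem 6 gives $\mathcal M_{\rm norm}\lesssim\mathcal E$.

For the lower bound, first compare $Ru$ with $(R+\Delta)u$, where $\Delta=c\min\{R,\sqrt{R^3/n}\}$. For small $c$, Lemma 3 bounds their total variation distance by $1/2$. This recovers the bound of [5]:
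$$\mathcal M_{\rm norm}\gtrsim R\min\{1,\sqrt{R/n}\}. \tag{13}$$
It remains to prove that $\mathcal M_{\rm norm}\gtrsim\gamma R$, where
$$\gamma=c_1\min\{1,\ R^2h\sqrt d/n\}$$
and $c_1\le1/2$ is a small absolute constant.

Two cases follow from (13). If $n\ge Rd$, then $R^2h\sqrt d/n\le\sqrt{R/n}$. If $n<Rd$ and $\gamma\sqrt d\le\max\{80,\sqrt{d_0}\}$, then $\gamma\lesssim d^{-1/2}\le\sqrt{R/n}$. We may thus assume that $\gamma\sqrt d\ge80$ and $d\ge d_0$.

Take $s_0=1/(3R^2)$ and $s_1=(1+\gamma)s_0$. For small $c_1$, Theorem 9 gives $\mathrm{TV}(\mathbb Q_{s_0},\mathbb Q_{s_1})\le1/4$. The numbers $s_0^{-1/2}$ and $s_1^{-1/2}$ lie in $[\sqrt2R,\sqrt3R]$ and differ by at least $\gamma R/2$.

Under the prior with parameter $s_j$, we have $\|\theta\|=\rho\,s_j^{-1/2}$. Chebyshev's inequality, applied to $\rho^2$, gives
$$\mathbb P(|\rho-1|>\gamma/20)\le800/(\gamma^2d)\le1/8.$$
Outside this event, $\|\theta\|$ lies in $[R,2R]$ and is within $\gamma R/10$ of $s_j^{-1/2}$.

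Given any estimator $\hat R$, choose the $j$ for which $s_j^{-1/2}$ is closer to $\hat R$. Under one of the two priors, this test errs with probability at least $3/8$. Under that prior, with probability at least $1/4$, we have both $R\le\|\theta\|\le2R$ and
$$\big|\hat R-\|\theta\|\big|\ge\gamma R/4-\gamma R/10.$$
Hence $\mathcal M_{\rm norm}\gtrsim\gamma R$. ∎

Multiplying the pilot direction by the estimated norm gives an optimal estimator of the whole parameter.

**Corollary 11.** *For all $n,d\ge1$ and $R\ge1$,*
$$\mathcal M_{\rm par}\asymp\mathcal E+\sqrt{Rh}+Rh,$$
*and $\hat\theta=\hat Rv$ attains this rate. Along any sequence of triples $(n,d,R)$, we have $\mathcal M_{\rm par}/R\to0$ if and only if $n/(d+Rd^{3/4})\to\infty$.*

*Proof.* Since $\|\hat\theta-\theta\|\le|\hat R-\|\theta\||+2R\|v-u\|$, the upper bound follows from Theorem 10 and Lemma 5. Also $\mathcal M_{\rm par}\ge\mathcal M_{\rm norm}\gtrsim\mathcal E$. The other two terms correspond to the direction bounds of [9], and we derive them by standard arguments.

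Draw $\theta$ uniformly from the annulus. Condition on the covariates, the noise, and any randomness of the estimator. The labels depend only on the cell containing $\theta$ in an arrangement of $n$ affine hyperplanes. There are at most $\sum_{j\le d}\binom nj\le(e/h)^d$ cells, so the estimator takes at most that many values. Comparing volumes gives $\mathbb P(\|\hat\theta-\theta\|\le tR)\le(et/h)^d$. With $t=h/(2e)$, we obtain $\mathcal M_{\rm par}\gtrsim Rh$. This also covers $\sqrt{Rh}$ when $n\le Rd$, since then $Rh\ge1$.

If $n>Rd$, consider the parameters $(3R/2,0,\dots,0)+tw$, where $w\in\{\pm1\}^d$ and $t=c\sqrt{R/n}$. For small $c$, their convex hull lies in the annulus, and Lemma 3 puts neighbors within total variation distance $1/2$. By Assouad's lemma, rounding any estimator to this cube misses at least $d/4$ coordinates in expectation, for some $w$. An estimate that misses $j$ coordinates has error at least $t\sqrt j\ge tj/\sqrt d$. Hence $\mathcal M_{\rm par}\gtrsim t\sqrt d\asymp\sqrt{Rh}$.

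Finally, the rate divided by $R$ tends to zero exactly when $d/n$, $R/n$ and $R^2d^{3/2}/n^2$ all do. ∎

**Remark 12** (Unknown covariance). The lower bound of Theorem 10 also applies when $\Sigma$ is unknown. By Theorem 7, the minimax risk for $(\theta^T\Sigma\theta)^{1/2}\in[R,2R]$ is therefore of order $\mathcal E$ whenever $n\ge48d$.

**Remark 13** (Bayes error). The Bayes error equals $\mathbb E\,\Phi(\sigma|\xi|)-1/2$, where $\Phi$ is the standard normal distribution function. This is a bi-Lipschitz function of $\sigma\in[0,1]$. Its minimax risk over $R\le\|\theta\|\le2R$ is thus of order $\mathcal E/R^2$.

## 4 Conclusions

We determined the minimax risks for the norm and the parameter of logistic and probit regression with standard Gaussian design, for every sample size, dimension and signal strength $R\ge1$. Maximum likelihood needs of order $Rd$ samples to return a finite answer, whereas consistent estimation needs only $n\gg d+Rd^{3/4}$. Between $d$ and $Rd$ samples, the optimal error for the norm is of order $\min\{R,R^3d^{3/2}/n^2\}$. The estimator relies on the Gaussian identity (2), and we do not know the corresponding rates when the design distribution is unknown beyond its covariance.
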